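# Identifying Structure in Bayesian Networks with Deterministic Nodes

Claude

*Autonomous unpublished manuscript*

Methods that learn a Bayesian network from independence tests usually assume faithfulness, which deterministic variables violate. This article introduces a substitute assumption, called *tightness*. When all variables are observed, the tight networks of a distribution are unique up to two elementary operations on links. For almost all values of the probabilistic parameters, tightness holds in linear normal networks with arbitrary exact linear equations. It likewise holds in finite networks with arbitrary functions and structural zeros, provided the support is free of context-dependent switching. It also holds for distributions faithful to *D*-separation, for which we obtain a graphical test of equivalence. In these three settings, given exact tests of independence and functional dependence, an algorithm recovers the network up to equivalence in time $n^{O(k)}$, where $n$ counts the variables and $k$ bounds the number of parents of a chance node. When switching is allowed, recovery is NP-hard.

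## 1. INTRODUCTION

The correspondence between graphs and independencies is used in two directions. Given a network, we read off the independencies that it implies. Given the independencies found in data, we look for the network that produced them. Without deterministic variables, both directions are well understood. The first is settled by *d*-separation. The second rests on three facts: almost every parameterization is *faithful*, meaning that it has no independencies beyond the *d*-separations [15,17]; faithful networks are unique up to a simple equivalence [1,20]; and sparse faithful networks can be found in polynomial time [17].

Many data sets contain totals, indices, duplicate measurements, or quantities bound by a conservation law. Geiger, Verma, and Pearl [7] settled the first direction for networks with deterministic nodes, by means of *D*-separation. The second direction meets two obstacles. In the chain $\alpha\to\beta\to\gamma$, with $\beta$ a function of $\alpha$, each of $\alpha$ and $\beta$ separates the other from $\gamma$. The usual rule for deleting links therefore disconnects $\gamma$ altogether. Moreover, an equation such as $\delta=\alpha+\beta$ can be solved for any of its variables. Functional dependencies then run against the arrows, and even *D*-separation misses independencies that hold for every choice of the probabilities.

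We therefore face two problems. Given a distribution generated by a network with deterministic nodes, all of whose variables are observed, (1) how much of the network does the distribution determine, and (2) can that much be found efficiently? We are told neither which nodes are deterministic nor in which direction their equations were meant.

We answer both questions in terms of *prime* sets, which are sets of variables that no independence statement can split. In every network for a distribution, each prime set is located at a single node and its parents. We call a network *tight* when, conversely, every set so located is prime. Any two tight networks differ only by reversals of covered links and by links that a functional dependency makes redundant. Generating networks are tight for almost all parameters in the linear normal case, and in the finite case when the support has no switching in the sense of Section 4. They are also tight under faithfulness to *D*-separation. In these settings, exact tests recover the network up to equivalence, in polynomial time when chance nodes have boundedly many parents.

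Section 2 defines prime sets and tightness. Section 3 characterizes equivalent networks. Section 4 proves tightness in the three settings. Section 5 gives the algorithm, shows that the restriction on switching cannot simply be dropped, and compares the results with earlier methods.

## 2. DEPENDENCY MODELS AND PRIME SETS

Let $P$ be a distribution on a set $U$ of $n$ variables, each finite-valued or real-valued. We write $XY$ for $X\cup Y$, and $I(X,Z,Y)$ when $X$ and $Y$ are independent given $Z$. The sets may overlap. The graphoid axioms of symmetry, decomposition, weak union, and contraction remain valid for such statements [3].

**Definition.** A set $Z$ *determines* $\alpha$ if $\alpha$ is almost surely a function of $Z$, or, equivalently, if $I(\alpha,Z,\alpha)$ holds. The *closure* $\langle Z\rangle$ is the set of variables that $Z$ determines. A set is *closed* if it equals its closure.

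The statement $I(X,Z,Y)$ is trivially true when $X\subseteq\langle Z\rangle$. In general,

$$I(X,Z,Y)\iff I(\langle XZ\rangle,\langle Z\rangle,\langle YZ\rangle),\tag{1}$$

$$I(X,Z,Y)\ \Longrightarrow\ \langle XZ\rangle\cap\langle YZ\rangle=\langle Z\rangle.\tag{2}$$

The second rule holds because a variable in the intersection is independent of itself given $Z$. Weak union followed by (2) gives, for closed $A$,

$$I(\Phi,\Pi,A)\ \text{ and }\ \Pi\subseteq\langle C\rangle\subseteq A\ \Longrightarrow\ \langle C\Phi\rangle\cap A=\langle C\rangle.\tag{3}$$

**Definition.** $P$ is *compositional* if $I(X,Z,Y)$ and $I(X,Z,W)$ always imply $I(X,Z,YW)$.

Consider a directed acyclic graph (dag) $D$ on $U$, together with an ordering in which parents precede children. Let $\pi(\alpha)$ denote the parents of $\alpha$, and $U(\alpha)$ its predecessors.

**Definition.** $D$ is a *network for* $P$ if $I(\alpha,\pi(\alpha),U(\alpha))$ holds for every $\alpha$. We put

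$$\Pi(\alpha)=\langle\pi(\alpha)\rangle,\qquad \Phi(\alpha)=\langle\alpha\,\pi(\alpha)\rangle.$$

Node $\alpha$ is *deterministic* if $\Phi(\alpha)=\Pi(\alpha)$, and is a *chance* node otherwise.

We do not require minimality. By the soundness of *d*-separation, the choice of ordering is immaterial. From (2),

$$\Phi(\alpha)\cap\langle U(\alpha)\rangle=\Pi(\alpha).\tag{4}$$

Thus a node is deterministic exactly when its predecessors determine it. By induction, every initial segment of the ordering is determined by its chance nodes.

**Definition.** A closed set $\Psi$ is *local at* $\alpha$ if $\Psi\subseteq\Phi(\alpha)$ and $\Psi\not\subseteq\Pi(\alpha)$. It is a *local set* of $D$ if it is local at some node.

By (4), such an $\alpha$ is the first node for which $\Psi\subseteq\langle\alpha\,U(\alpha)\rangle$. In particular, it is unique.

**Definition.** A closed set $\Psi\ne\langle\emptyset\rangle$ is *prime* if

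$$I(X,Z,Y)\ \text{ and }\ \Psi\subseteq\langle XYZ\rangle\ \Longrightarrow\ \Psi\subseteq\langle XZ\rangle\ \text{ or }\ \Psi\subseteq\langle YZ\rangle.$$

Primality depends on $P$ alone.

**Lemma 1.** Every prime set is local in every network for $P$.

*Proof.* Let $\Psi$ be prime, and let $\alpha$ be the first node with $\Psi\subseteq\langle\alpha\,U(\alpha)\rangle$. Then $\Psi\not\subseteq\langle U(\alpha)\rangle$, so $\Psi\not\subseteq\Pi(\alpha)$. Primality, applied to $I(\alpha,\pi(\alpha),U(\alpha))$, gives $\Psi\subseteq\Phi(\alpha)$. ■

**Definition.** A network for $P$ is *tight* if all its local sets are prime.

For example, let $\alpha$ and $\beta$ be independent standard normal variables and let $\delta=\alpha+\beta$. Any two of the variables determine the third. Nevertheless, the only primes are $\{\alpha\}$ and $\{\beta\}$, because $I(\alpha,\emptyset,\beta)$ splits the other nonempty closed sets. The network $\alpha\to\delta\leftarrow\beta$ is tight, whereas no network in which $\delta$ is a chance node is tight.

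When every set is closed, the local sets are those in which one member has all the others as parents. These form the characteristic imset of Studený, Hemmecke, and Lindner [19], and Hu and Evans [9] describe them through separation statements. Our definitions carry these ideas over to arbitrary functional dependencies.

## 3. EQUIVALENCE OF NETWORKS

Two dags have the same *d*-separations iff they have the same adjacencies and the same v-structures, that is, the same configurations $\alpha\to\beta\leftarrow\gamma$ with $\alpha$ and $\gamma$ nonadjacent [20]. Chickering [1] showed that such dags are connected by reversals of covered links. Functional dependencies call for one more operation.

**Definition.** A link $\beta\to\alpha$ is *covered* if $\pi(\alpha)=\pi(\beta)\cup\{\beta\}$. It is *idle* if $\pi(\alpha)-\{\beta\}$ determines $\beta$ or determines $\alpha$. A *move* is the reversal of a covered link, the deletion of an idle link, or the insertion of an idle link that creates no directed cycle. Dags connected by a sequence of moves are *equivalent*.

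**Lemma 2.** Let $Q$ be a distribution satisfying all functional dependencies of $P$. A move takes a network for $Q$ to a network for $Q$. A move applied to a network for $P$ preserves its local sets.

*Proof.* For an idle link $\beta\to\alpha$, use an ordering of the larger dag, and let $Z=\pi(\alpha)-\{\beta\}$. If $Z$ determines $\beta$, the two versions of the statement for $\alpha$ are equivalent by (1), and $\Pi(\alpha)$ and $\Phi(\alpha)$ are unchanged. If $Z$ determines $\alpha$, both statements are trivial and neither dag has a set local at $\alpha$.

For a covered link $\beta\to\alpha$, use an ordering in which $\alpha$ immediately follows $\beta$. Let $Z=\pi(\beta)$. The statements for these two nodes are together equivalent to $I(\alpha\beta,Z,U(\beta))$. The sets local at one of them are the closed subsets of $\langle\alpha\beta Z\rangle$ not contained in $\langle Z\rangle$. Both descriptions are unchanged when the two nodes exchange places. ■

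Equivalent networks therefore describe the same distributions among those with the functional dependencies of $P$. We shall use two combinations of moves.

The first is *reparenting*. The parents of a chance node may be replaced by any set of predecessors with the same closure. The parents of a deterministic node may be replaced by any set of predecessors that determines it. To do so, insert the new links and then delete the unwanted old ones; each is idle at its turn. Reparenting preserves the set of chance nodes, together with their sets $\Pi(\alpha)$ and $\Phi(\alpha)$. Afterwards, the node may be advanced in the ordering to any position after its new parents.

**Definition.** A *run from* $\Pi$ *to* $\Phi$ is a sequence of chance nodes $\alpha_1,\dots,\alpha_t$ such that $\Pi(\alpha_1)=\Pi$, $\Phi(\alpha_t)=\Phi$, and $\Pi(\alpha_{s+1})=\Phi(\alpha_s)$ for $s<t$. The sets $\Pi$ and $\Phi$ are its *ends*.

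The sets local at nodes of this run are exactly the closed subsets of $\Phi$ not contained in $\Pi$. Each $\alpha_s$ precedes $\alpha_{s+1}$, since otherwise it would be determined by its predecessors.

The second combination is *gathering* a run. We reparent each $\alpha_{s+1}$ to $\pi(\alpha_1)\cup\{\alpha_1,\dots,\alpha_s\}$ and advance it to the position just after $\alpha_s$. Contraction and (1) then give

$$I(\Phi,\Pi,\langle U(\alpha_1)\rangle).\tag{5}$$

Gathering one run does not break up a disjoint run that was gathered earlier.

The next lemma says when part of a network can be moved to the end of the ordering. It underlies both the equivalence theorem and the algorithm.

**Definition.** Let $A$ and $\Phi$ be closed, and fix a listing of $\Phi-A$. A dag is in *standard form over* $(A,\Phi)$ if

1. no link enters $A$ from outside;
2. the parents of each node of $\Phi-A$ are $A\cap\Phi$ and the nodes listed before it; and
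3. each node outside $A\cup\Phi$ has parent set $A\cup\Phi$.

**Lemma 3.** Let $D$ be a network for $P$. Let $A$ and $\Phi$ be closed sets with $\Phi\not\subseteq A$ and $I(\Phi,\Pi,A)$, where $\Pi=A\cap\Phi$. Call a chance node $\alpha$ *inner* if $\Phi(\alpha)\subseteq A$, and *outer* otherwise. Assume that

(a) $\Phi(\alpha)\subseteq\Phi$ for every outer $\alpha$; and

(b) $\Phi$ is local, as is $\Pi(\alpha)$ for every outer $\alpha$ with $\Pi(\alpha)\not\subseteq A$.

Then the outer nodes form a run from some $\Pi_0\subseteq\Pi$ to $\Phi$. Moreover, for any listing of $\Phi-A$, $D$ is equivalent to a dag in standard form over $(A,\Phi)$. The chance nodes of that dag in $A$ are the inner nodes of $D$, with $\Pi(\alpha)$ and $\Phi(\alpha)$ unchanged, together with a run from $\Pi_0$ to $\Pi$. This run is absent if $\Pi_0=\Pi$.

*Proof.* A local set not contained in $A$ is local at an outer node. Since $\Phi$ is such a set, outer nodes exist. List them in order as $\alpha_1,\dots,\alpha_t$. Put $\Psi_t=\Phi$ and $\Psi_s=\Pi(\alpha_{s+1})$ for $1\le s<t$. We show by downward induction that $\Psi_s$ contains $\Phi(\alpha_1),\dots,\Phi(\alpha_s)$ and equals the last of them.

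For $s=t$, the containments are (a). For $r\le s<t$, the induction hypothesis and (4) give

$$\Phi(\alpha_r)\subseteq\Phi(\alpha_{s+1})\cap\langle U(\alpha_{s+1})\rangle=\Psi_s.$$

In either case $\Psi_s\not\subseteq A$, so by (b) it is local at some $\alpha_r$. We have $r\ge s$, because $\Psi_s$ contains the chance node $\alpha_s$. We also have $r\le s$, because for $s<t$ the predecessors of $\alpha_{s+1}$ determine $\Psi_s$. Hence $\Psi_s\subseteq\Phi(\alpha_s)$, completing the induction.

Thus the outer nodes form a run from $\Pi_0=\Pi(\alpha_1)$ to $\Phi$. All chance predecessors of $\alpha_1$ are inner, so $B_0=\langle U(\alpha_1)\rangle$ is contained in $A$. In particular, $\Pi_0\subseteq\Pi$.

Gather the run. By (5) and (2), $\Phi\cap B_0=\Pi_0$. A node of $B_0$ that follows $\alpha_1$ is determined by its predecessors and is therefore deterministic. Reparent it to the predecessors of $\alpha_1$, and advance it to just before $\alpha_1$. Likewise, each node of $\Phi-B_0$ outside the run is deterministic. Reparent it to $\pi(\alpha_1)\cup\{\alpha_1,\dots,\alpha_t\}$, and advance it to just after $\alpha_t$.

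The ordering now begins with $B_0$, followed by an interval consisting of $\Phi-\Pi_0$. This interval contains no inner node. Reparent each of its nodes to $\Pi_0$ together with the earlier nodes of the interval. Consecutive nodes of the interval are then joined by covered links, and reversing such a link exchanges the two nodes while keeping this form. We can therefore put $\Pi-\Pi_0$ first, followed by $\Phi-A$ in the prescribed order. The chance nodes in $\Pi-\Pi_0$ form a run from $\Pi_0$ to $\Pi$.

Consider the nodes after the interval. The chance nodes among them are inner, so they and their parents lie in $A$. Let $\beta\in A$ be a deterministic node after the interval, and put $C=U(\beta)\cap A$. Then $\Pi\subseteq C$, and every chance predecessor of $\beta$ lies in $C\cup\Phi$. By (3),

$$\beta\in\langle C\Phi\rangle\cap A=\langle C\rangle,$$

so we may reparent $\beta$ to $C$. Once this is done for all such $\beta$, no link enters $A$. Order $A$ first, then $\Phi-A$, and then the remaining nodes. The latter are deterministic and are determined by $A\cup\Phi$, so we reparent them to that set. No inner node has been altered. ■

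**Theorem 4 (equivalence).** For any two networks $D$ and $D'$ for $P$, the following assertions are equivalent:

(a) $D$ and $D'$ are connected by moves.

(b) $D$ and $D'$ have the same local sets.

(c) The formal sum $\sum_\alpha\big([\Phi(\alpha)]-[\Pi(\alpha)]\big)$ is the same for $D$ and $D'$.

*Proof.* Add the coefficients, in the formal sum, of all closed supersets of a closed set $\Psi$. The result is 1 if $\Psi$ is local and 0 otherwise. These totals determine the coefficients by downward induction on sets, so (b) and (c) are equivalent. Lemma 2 shows that (a) implies (b).

Assume (b), and induct on $|U|$. If $D'$ has no chance node, then all variables are constant and all links are idle, so (a) holds. Otherwise, let $\alpha$ be the last chance node of $D'$. Take $A=\langle U(\alpha)\rangle$ and $\Phi=\Phi(\alpha)$, both computed in $D'$. By (1) and (4), $I(\Phi,A\cap\Phi,A)$ holds.

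The local sets of $D'$ that are not contained in $A$ are exactly the closed subsets of $\Phi$ not contained in $A$. By (b), the same is true of $D$. Both hypotheses of Lemma 3 therefore hold for both dags. Bring the dags to standard form over $(A,\Phi)$, using the same listing. They now agree on the parents of every node outside $A$.

Their restrictions to $A$ are networks for the marginal distribution on $A$. The local sets of each restriction are the original local sets contained in $A$. Since $\alpha\notin A$, the induction hypothesis connects the restrictions by moves. These are also moves of the full dags, because no link enters $A$. ■

When every set is closed, the sum in (c) is Studený's standard imset [18], up to sign and fixed terms, and (a) is Chickering's condition.

**Corollary 5 (uniqueness).** If $P$ has a tight network $D$, then its tight networks are exactly the dags equivalent to $D$. They are also exactly the networks for $P$ with the fewest local sets.

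*Proof.* By Lemma 1, the local sets of any network include the primes, with equality precisely for tight networks. Apply Lemma 2 and Theorem 4. ■

## 4. TIGHTNESS OF NETWORKS WITH DETERMINISTIC NODES

Corollary 5 concerns the generating network only when that network is tight. We now give three settings in which it is. In the first two, the deterministic equations are held fixed, and only the probabilistic parameters are assumed typical. This distinction matters because accounting identities do not have randomly chosen coefficients. "Almost all" refers to Lebesgue measure.

**Definition.** A *linear network* assigns to each node an equation

$$\alpha=\sum_{\beta\in\pi(\alpha)}\lambda_{\alpha\beta}\,\beta+\varepsilon_\alpha.$$

At some nodes, $\varepsilon_\alpha=0$ and the coefficients are arbitrary fixed numbers. At the others, the $\varepsilon_\alpha$ are independent centered normal variables with variances $\sigma_\alpha^2>0$. The coefficients and variances of these noisy nodes are the *free parameters*.

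**Theorem 6 (linear networks).** For almost all values of its free parameters, a linear network is tight and its distribution is compositional.

*Proof.* Normal distributions are compositional, since conditional independence amounts to vanishing conditional covariances.

Every variable is a fixed linear form in the noisy variables. The latter have a nonsingular density proportional to $\exp(-\frac12\sum\ell_\alpha^2)$, where the sum is over noisy nodes and

$$\ell_\alpha=\Big(\alpha-\sum_\beta\lambda_{\alpha\beta}\beta\Big)\Big/\sigma_\alpha.$$

Hence $\langle Z\rangle$ consists of the variables in the linear span $\operatorname{sp}Z$, and the chance nodes are the noisy ones. Each independence statement is a system of polynomial equations in the free parameters. There are finitely many statements, so outside a null set, any statement that holds does so for all parameter values.

Let $I(X,Z,Y)$ hold for all parameter values, and let $\Psi\subseteq\langle XYZ\rangle$ be local at $\alpha$. The argument for (2) gives $\operatorname{sp}XZ\cap\operatorname{sp}YZ=\operatorname{sp}Z$. Choose a basis $z$ of $\operatorname{sp}Z$, extend it by $x$ to a basis of $\operatorname{sp}XZ$, and extend it by $y$ to a basis of $\operatorname{sp}YZ$. Then $(x,y,z)$ has a nonsingular normal density, whose logarithm contains no term $x_iy_j$.

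Take any $\ell\in\operatorname{sp}\Psi$ outside $\operatorname{sp}\Pi(\alpha)$. It is a nonzero multiple of $\alpha$ plus a combination of the parents of $\alpha$. By changing only the parameters of $\alpha$, we can therefore make $\ell_\alpha$ equal, up to sign, either $\ell$ or $2\ell$. The two resulting densities have ratio $c\exp(3\ell^2/2)$, for a constant $c$. As $\ell$ is a function of $(x,y,z)$, the two marginal densities of $(x,y,z)$ have the same ratio. Thus $\ell^2$ contains no term $x_iy_j$, which forces $\ell\in\operatorname{sp}XZ$ or $\ell\in\operatorname{sp}YZ$. We have shown that

$$\operatorname{sp}\Psi\subseteq\operatorname{sp}\Pi(\alpha)\ \cup\ \operatorname{sp}XZ\ \cup\ \operatorname{sp}YZ.$$

A real vector space is not a finite union of proper subspaces. Since $\Psi\not\subseteq\Pi(\alpha)$, it follows that $\Psi\subseteq\langle XZ\rangle$ or $\Psi\subseteq\langle YZ\rangle$. ■

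**Definition.** A *finite network* specifies, for each node $\alpha$ and each value $t$ of its parents, a nonempty finite set $N(\alpha,t)$ of allowed values. Its free parameters are positive probability distributions on these sets. Its *support* is the set of configurations of positive probability.

Singleton sets $N(\alpha,t)$ give arbitrary deterministic nodes, and other choices give arbitrary structural zeros. Neither the support nor the closure operation depends on the free parameters.

**Definition.** A set $S$ *pins* $\Psi$ at a point $\omega$ of the support if every point of the support that agrees with $\omega$ on $S$ also agrees with it on $\Psi$. The set $\Psi$ is *switched* if there are three sets, not necessarily distinct, such that none determines $\Psi$, yet at every point of the support one of them pins $\Psi$. A support with no switched set is *switch-free*.

A multiplexer is the typical switch. If $\gamma$ copies $\alpha$ when $\rho=0$ and copies $\beta$ when $\rho=1$, then $\gamma$ is always pinned by $\{\rho,\alpha\}$ or by $\{\rho,\beta\}$, although neither set determines it. Two broad classes are switch-free.

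The first consists of the subgroups of a product of finite groups. There, $S$ pins $\Psi$ iff the kernel of the projection to $S$ lies in the kernel of the projection to $\Psi$, a condition that does not depend on the point. This class includes all networks whose chance tables are positive and whose deterministic nodes are homomorphisms of their parents, such as copies, parities, and modular sums.

The second arises when the deterministic nodes are fixed integer linear forms and the chance nodes have positive tables on $\{-R,\dots,R\}$, with $R$ large enough. For each pair with $\Psi\not\subseteq\operatorname{sp}S$, choose an integer vector on which $S$ vanishes and $\Psi$ does not. Once $R$ bounds the entries of these finitely many vectors, any set that pins $\Psi$ at the origin determines it.

To analyze a finite network, let $N$ be the product of all the sets $N(\alpha,t)$. Draw its coordinates independently according to the free parameters. Then give each $\alpha$, in order, the value of the coordinate $(\alpha,t)$, where $t$ is the value taken by its parents. This generates the distribution of the network and makes every variable a function on $N$.

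Call a statement *structural* if it holds for all free parameters. Statements are again polynomial equations, so almost all parameters satisfy only structural statements. The following lemma and its factorization argument are due to Garrabrant [6]. We include a proof in the form that we need.

**Lemma 7.** Fix $X$, $Z$, and a possible value $z$ of $Z$. The coordinates of $N$ can be divided into two groups so that the event $\{Z=z\}$ is a product $E_1\times E_2$ and, on this event, $X$ is a function of the first group, while every $Y$ for which $I(X,Z,Y)$ is structural is a function of the second.

*Proof.* Introduce a block of indeterminates $\theta_{j,a}$ for each coordinate $j$. For an event $E\subseteq N$, put $p_E=\sum_{e\in E}\prod_j\theta_{j,e_j}$. This polynomial is homogeneous of degree one in every block. Its factors are also homogeneous in every block. A factorization therefore partitions the coordinates and expresses $E$ as a corresponding Cartesian product.

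Factor $p_z$ into irreducibles $q_1\cdots q_r$, so that $\{Z=z\}=F_1\times\dots\times F_r$. Put the coordinates of $F_s$ in the second group if $q_s$ divides $p_{xz}$ for every value $x$ of $X$. In that case, $X$ does not depend on the component $F_s$ within the event. Put all other coordinates in the first group.

If $I(X,Z,Y)$ is structural, then $p_{xyz}\,p_z=p_{xz}\,p_{yz}$ for all normalized positive $\theta$. By homogeneity, this is a polynomial identity. A factor $q_s$ of the first group fails to divide some $p_{xz}$, and so divides every $p_{yz}$. Thus $Y$ depends on no component of the first group. ■

**Theorem 8 (finite networks).** For almost all free parameters, the distribution of a finite network is compositional, and every local set that is not switched is prime. In particular, a finite network with switch-free support is tight for almost all free parameters.

*Proof.* Take parameters that satisfy only structural statements. Given the product event $\{Z=z\}$, the two groups of Lemma 7 are independent. If $Y$ and $W$ are functions of the second group, so is $YW$. This proves compositionality.

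Let $\Psi\subseteq\langle XYZ\rangle$ be local at $\alpha$, and assume $I(X,Z,Y)$. We show that at each point $\omega$ of the support, one of $\pi(\alpha)$, $XZ$, and $YZ$ pins $\Psi$. This suffices: $\pi(\alpha)$ does not determine $\Psi$, so unless $\Psi$ is switched, one of the other two sets does.

Suppose that $\pi(\alpha)$ does not pin $\Psi$ at $\omega$. Let $t$ and $z$ be the values of $\pi(\alpha)$ and $Z$ at $\omega$, and choose $(e_1,e_2)\in E_1\times E_2$ generating $\omega$. Assume that the coordinate $j=(\alpha,t)$ is in the first group. The other case is the same, with the groups and the sets $X,Y$ exchanged.

We claim that the parents of $\alpha$ take the value $t$ throughout $\{e_1\}\times E_2$. Suppose that they do not at $(e_1,e_2')$. Then coordinate $j$ is unused at that point. Change it to any allowed value $a$, obtaining $e_1'$. The points $(e_1',e_2')$ and $(e_1,e_2')$ generate the same configuration, so $e_1'\in E_1$ and $X(e_1')=X(e_1)$.

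Consequently, the configuration generated by $(e_1',e_2)$ agrees with $\omega$ on $XYZ$, and hence on $\Psi$. In this configuration the parents of $\alpha$ still have the value $t$, while $\alpha=a$. Since $a$ was arbitrary and $\Psi$ is a function of $\alpha$ and its parents, $\pi(\alpha)$ pins $\Psi$ at $\omega$. This contradiction proves the claim.

It follows that $\alpha$, its parents, and hence $\Psi$ are constant on $\{e_1\}\times E_2$. Now take any configuration in the support that agrees with $\omega$ on $XZ$, generated by $(e_1'',e_2'')$, say. It agrees on $XYZ$, and so on $\Psi$, with the configuration generated by $(e_1,e_2'')$. Therefore $XZ$ pins $\Psi$ at $\omega$. ■

In these two settings, moves account for all cases in which two dags describe the same distributions.

**Corollary 9.** Let $\Omega$ be a linear subspace of $\mathbb R^U$, or a switch-free finite set of configurations. Let $\mathcal F(D)$ consist of the distributions with support $\Omega$ for which $D$ is a network, restricted in the first case to centered normal distributions. If $\mathcal F(D)$ is nonempty, then $\mathcal F(D)=\mathcal F(D')$ iff $D$ and $D'$ are equivalent.

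*Proof.* The support fixes the closure operation, so sufficiency is Lemma 2. For necessity, observe that $\mathcal F(D)$ is the family of a linear or finite network on $D$, whose exact equations or allowed values are read from $\Omega$. By Theorem 6 or 8, it contains a distribution for which $D$ is tight and which satisfies only the statements common to the family. The same holds for $D'$. If the families coincide, these two distributions have the same primes. The dags then have the same local sets, and Theorem 4 applies. ■

We turn to the setting of [7], in which some nodes of a dag are *marked* as deterministic and their functions are unspecified. A set $Z$ determines $\alpha$ *in the graph* if $\alpha\in Z$, or if $\alpha$ is marked and $Z$ determines all its parents in the graph. The *distributions of* a marked dag are those for which it is a network and in which each marked node is a function of its parents.

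We use the following result of [7] (Theorems 7 and 10, with the construction that proves the latter). For disjoint $X,Y,Z$, the statement $I(X,Z,Y)$ holds in all finite distributions of a marked dag iff $Z$ *D*-separates $X$ from $Y$. We also use the fact that two sets are *D*-separated iff their members are *D*-separated in pairs.

**Definition.** $P$ is *D-faithful* to a marked dag if its functional dependencies are exactly those in the graph, and its independencies among disjoint sets are exactly the *D*-separations.

**Theorem 10 (*D*-faithful networks).** Every marked dag has a *D*-faithful distribution. Any such distribution is compositional, and the dag is a tight network for it.

*Proof.* We first build a finite network on the dag. Allocate one bit to every directed path, possibly of length zero, whose first node is unmarked and whose other nodes are marked. The value of a node is the vector of bits of the paths containing it. An unmarked node may take any value. A marked node copies each bit from its predecessor on the corresponding path.

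If $Z$ does not determine $\alpha$ in the graph, then following undetermined parents backwards yields one of these paths that ends at $\alpha$ and avoids $Z$. Its bit shows that $\alpha$ is not a function of $Z$. Thus closure in this network is closure in the graph. The support is a vector space over the field of two elements, so by Theorem 8 the dag is tight for some distribution $Q$ of this network.

Take the independent product of $Q$ with one counterexample for each disjoint triplet that is not *D*-separated, each variable becoming a tuple. A statement holds in the product iff it holds in every factor, so the product is *D*-faithful.

Now let $P$ be any *D*-faithful distribution. A statement $I(X,Z,Y)$ is equivalent to the conjunction of $X\cap Y\subseteq\langle Z\rangle$ and the disjoint statement

$$I(X-\langle Z\rangle,\ \langle Z\rangle,\ Y-\langle Z\rangle).$$

The pairwise nature of *D*-separation therefore makes $P$ compositional. Moreover, $P$ and $Q$ have the same closure operation, and every statement of $P$ holds in $Q$. Each local set is prime for $Q$, and is therefore prime for $P$. ■

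This yields a graphical criterion for marked dags. For a set $\Theta$ closed in the graph, let $\operatorname{ex}\Theta$ consist of those members that are unmarked or have a parent outside $\Theta$. Every set with closure $\Theta$ contains $\operatorname{ex}\Theta$. By induction along the ordering, $\operatorname{ex}\Theta$ itself has closure $\Theta$. It is thus the least generating set, and depends only on the closure operation. The *reduction* of a marked dag replaces each $\pi(\alpha)$ by its subset $\operatorname{ex}\Pi(\alpha)$.

**Corollary 11.** Two marked dags have the same functional dependencies and the same *D*-separations iff their reductions have the same marked nodes, the same parents at each marked node, the same adjacencies, and the same v-structures.

*Proof.* Reduction preserves closure in the graph, by induction along the ordering. By (1), it therefore preserves the distributions of the marked dag. If the reductions satisfy the four conditions, they have the same functional dependencies and, by [20], the same *d*-separations. They then have the same distributions, and hence the same *D*-separations.

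Conversely, suppose that the dags have the same functional dependencies and *D*-separations. A node is marked iff the other nodes determine it. If $\alpha$ is marked, any set omitting $\alpha$ that determines it also determines its parents. Hence $\Pi(\alpha)$ is the same in both dags, and so is the reduced parent set of $\alpha$.

By Theorem 10, both dags are tight for one distribution, so their sums in Theorem 4(c) agree. Only unmarked nodes contribute. For these, (4) gives $\operatorname{ex}\Phi(\alpha)=\{\alpha\}\cup\operatorname{ex}\Pi(\alpha)$. Apply $\operatorname{ex}$ to each term, and add terms for the marked nodes, whose reduced parents agree. We find that

$$\sum_{\alpha\in U}\big([\alpha\,\pi(\alpha)]-[\pi(\alpha)]\big)$$

is the same for both reductions. In this sum, the coefficients of the supersets of a set $S$ total 1 if some member of $S$ has all the others as parents, and total 0 otherwise. Sets of size two give the adjacencies, and sets of size three then give the v-structures. ■

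## 5. A POLYNOMIAL TIME ALGORITHM FOR IDENTIFYING STRUCTURE

Corollary 5 identifies a network through its prime sets, but the definition of a prime refers to exponentially many statements. We now show that polynomially many tests suffice when $P$ is compositional and has a tight network whose chance nodes have at most $k$ parents, for fixed $k$. Deterministic nodes may have any number of parents.

Call a closed set *small* if it is the closure of at most $k+1$ variables. A *small pair* $(\Pi,\Phi)$ consists of small sets with $\Pi\subsetneq\Phi$. The algorithm first finds the small primes. It then builds the network backwards, using the primes to recognize a part that can be placed last.

**Algorithm 1**

**Input:** An integer $k$, and exact tests of independence and of determination in $P$.

**Output:** A dag on $U$.

(i) For every small pair, compute $Y(\Pi,\Phi)=\{\beta\in U\mid I(\Phi,\Pi,\beta)\}$.

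(ii) *Accept* each small set $\Psi\ne\langle\emptyset\rangle$ unless some small pair, with $Y=Y(\Pi,\Phi)$, satisfies
$$\Psi\subseteq\langle\Phi Y\rangle,\qquad\Psi\not\subseteq\Phi,\qquad\Psi\not\subseteq Y.$$

(iii) Set $B:=U$.

(iv) If $B=\langle\emptyset\rangle$, give the nodes of $B$ no parents and stop.

(v) Find a small pair with $\Phi\subseteq B$ such that, for $A=B\cap Y(\Pi,\Phi)$, we have $\langle A\Phi\rangle=B$, and every small subset of $\Phi$ not contained in $\Pi$ is accepted.

(vi) Give the nodes of $B-A$ their parents in the standard form over $(A,\Phi)$. Set $B:=A$ and return to (iv).

If $P$ is compositional, then $Y=Y(\Pi,\Phi)$ satisfies $I(\Phi,\Pi,Y)$. By (1) and (2), $Y$ is closed and $Y\cap\Phi=\Pi$.

**Lemma 12.** Let $P$ be compositional and have a tight network $D$ whose chance nodes have at most $k$ parents. Then a small set is accepted iff it is prime.

*Proof.* A small prime is accepted, because each statement $I(\Phi,\Pi,Y)$ holds. Conversely, let $\Psi$ be accepted, and let $\alpha$ be the first node of $D$ with $\Psi\subseteq\langle\alpha\,U(\alpha)\rangle$. This is a chance node, so $(\Pi(\alpha),\Phi(\alpha))$ is a small pair. Its set $Y$ contains $U(\alpha)$. Acceptance therefore gives $\Psi\subseteq\Phi(\alpha)$ or $\Psi\subseteq Y$. In the second case, (3) would give $\Psi\subseteq\langle U(\alpha)\rangle$, contrary to the choice of $\alpha$. Thus $\Psi$ is local at $\alpha$, and is prime by tightness. ■

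**Theorem 13 (recovery).** Let $P$ be compositional and have a tight network $D$ whose chance nodes have at most $k$ parents. Then Algorithm 1 returns a dag equivalent to $D$, whichever pairs are chosen in step (v).

*Proof.* We maintain the following invariant. The set $B$ is closed, and there is a dag $D_B$ equivalent to $D$ such that

1. no link enters $B$ from outside;
2. nodes outside $B$ have the parents assigned by the algorithm; and
3. the chance nodes in $B$ can be partitioned into runs with small ends.

Initially, take $D_B=D$, with runs of length one. At every stage, the restriction of $D_B$ to $B$ is a network for the marginal on $B$, and its local sets are exactly the primes of $P$ contained in $B$. We work within this restriction.

First we show that step (v) can be carried out. If $B\ne\langle\emptyset\rangle$, there is at least one run. Gather all the runs, and let the last one go from $\Pi$ to $\Phi$. By (5), the predecessors of its first node belong to $A=B\cap Y(\Pi,\Phi)$. Every chance node in $B$ then lies in $A\cup\Phi$, so $\langle A\Phi\rangle=B$. Each closed subset of $\Phi$ not contained in $\Pi$ is local, and hence prime. By Lemma 12, this pair qualifies.

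Now consider any qualifying pair. The set $A$ is closed, $A\cap\Phi=\Pi\ne\Phi$, and $I(\Phi,\Pi,A)$ holds. We check the hypotheses of Lemma 3. For an outer node $\alpha$, the prime $\Phi(\alpha)$ lies in $\langle A\Phi\rangle$ and not in $A$. It therefore lies in $\Phi$, which is (a).

For (b), the set $\Phi$ is accepted, so it is prime and thus local. Let $\alpha$ be outer with $\Pi(\alpha)\not\subseteq A$. If $\alpha$ begins its run, then $\Pi(\alpha)$ is a small subset of $\Phi$ not contained in $\Pi$. It is therefore accepted, and so local. Otherwise $\Pi(\alpha)=\Phi(\beta)$ for the preceding node $\beta$ of the run, and this set is local at $\beta$.

Lemma 3 now gives parts 1 and 2 of the invariant for $A$. For part 3, note that the outer nodes form a final segment of each old run. Since the outer nodes together form a run, the first of them, $\alpha_1$, is the only one with $\Pi(\alpha)\subseteq A$. Hence every old run not containing $\alpha_1$ is entirely inner or entirely outer. Keep the former runs and discard the latter.

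In the run containing $\alpha_1$, replace the segment beginning at $\alpha_1$ by the new run from $\Pi_0$ to $\Pi$. The result is empty, or is a run from the old small beginning to the small set $\Pi$. This restores the invariant.

The set $B$ shrinks at every pass. When it reaches $\langle\emptyset\rangle$, all links within it are idle, so the output is equivalent to $D$. ■

There are $s\le(n+1)^{k+1}$ small sets. Step (i) makes at most $ns^2$ independence tests. When small sets are represented by generators, each test involves at most $2k+3$ variables. There are at most $n$ passes, with $O(n^2s^2)$ determination tests and $O(n^2s^3)$ other operations in all. For $k\ge1$, the total is $n^{O(k)}$.

Determination tests may involve large sets. For linear networks this causes no statistical difficulty, since $n$ observations almost surely span the support and so reveal all exact linear relations. With consistent tests of partial correlation, Theorems 6 and 13 thus give a consistent estimator of the equivalence class, for almost all free parameters.

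The next result shows that switching is a real obstacle. Call a finite network a *selector network* if its chance nodes are a three-valued root and binary nodes whose only parent is that root, all with positive tables, and its other nodes are binary deterministic nodes with at most four parents.

**Theorem 14 (hardness).** Unless P = NP, no polynomial time algorithm using determination tests and independence tests of bounded size can do the following for every selector network and almost all of its parameters: return a dag equivalent to some selector network for the same distribution.

*Proof.* We reduce from three-dimensional matching, which is NP-complete [10]. An instance is a set $T\subseteq\{1,\dots,m\}^3$. A *matching* is a subset of $T$ in which every value occurs exactly once in each coordinate.

Let $\rho$ range over $\{1,2,3\}$. Given $\rho=r$, draw independent bits $b_1,\dots,b_m$ with biases $\theta_{r,i}\in(0,1)$. The variables are $\rho$ and, for each $\tau=(i_1,i_2,i_3)\in T$, the variable $\tau=b_{i_\rho}$. If $M$ is a matching, these are exactly the distributions of a selector network with chance nodes $\{\rho\}\cup M$. Every other triple is a function of $\rho$ and of the at most three members of $M$ that share a coordinate with it.

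The tests can be answered in polynomial time without knowing a matching. A bounded independence test involves boundedly many parameters, so its answer for almost all parameters can be computed symbolically. The variable $\rho$ is determined only by sets containing it. To test whether $Z$ determines a triple, consider each pair of values of $\rho$, taking only equal values if $\rho\in Z$. Agreement of two configurations on $Z$ is then a system of equalities between two copies of the bits. Whether it forces agreement on the triple is a question of graph connectivity.

Suppose that a matching exists. In any selector network for this distribution, the chance triples are independent given $\rho$ and, together with $\rho$, determine all the triples. They therefore form a matching $M$. Each local set is contained in $\langle\rho\,\tau\rangle=\{\rho,\tau\}$ for some $\tau\in M$. In an equivalent dag, every chance node thus belongs to $\{\rho\}\cup M$. All members of this set must be chance nodes, since none is determined by the others. It follows that $M$ consists exactly of the triples whose parents in that dag are contained in $\{\rho\}$.

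We can therefore run the algorithm for its allotted time, read off this set of triples, and check whether it is a matching. This decides the instance. ■

We end with an example, which also shows that greedy deletion cannot replace Algorithm 1. Let $\beta_1,\beta_2,\gamma$ be independent normal sources, and let $D$ be the linear network

$$\delta=\beta_1+\beta_2+\gamma,\qquad\eta=\lambda\delta+\varepsilon,\qquad\zeta=\beta_1+\beta_2+\eta.$$

For almost all parameters, the primes are $\{\beta_1\}$, $\{\beta_2\}$, $\{\gamma\}$, $\{\eta\}$, and $\{\delta,\eta\}$. Algorithm 1 identifies the four noisy variables and the link $\delta\to\eta$, although each exact equation can be solved for any of its variables.

Now let $D'$ have the ordering $\beta_1,\beta_2,\eta,\zeta,\gamma,\delta$, with $\pi(\eta)=\{\beta_1,\beta_2\}$, $\pi(\gamma)=\{\eta,\zeta\}$, and the other parent sets as in $D$. This is a network for the same distribution, because $(\gamma,\eta)$ depends on $\beta_1,\beta_2$ only through their sum $\zeta-\eta$. It is not tight, since $\{\gamma,\delta,\eta,\zeta\}$ is local in it.

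Every dag equivalent to $D'$ has four chance nodes, as these form a basis of the linear forms. By Theorem 4(c), they are the sources $\beta_1,\beta_2$, one of $\eta,\zeta$ with parents $\{\beta_1,\beta_2\}$, and one of $\gamma,\delta$ with parents $\{\eta,\zeta\}$. Deleting a link into one of these nodes requires a regression coefficient to vanish. With $\lambda=2$ and unit variances, the coefficient pairs for $\eta,\zeta,\gamma,\delta$ are

$$(2,2),\qquad(3,3),\qquad(6/5,\,-4/5),\qquad(1/5,\,1/5),$$

so they are nonzero for almost all parameters. By (4), a nonidle link into a deterministic node cannot be deleted either. Hence no sequence of moves and deletions, passing through networks for $P$, leaves the class of $D'$. For faithful distributions, Chickering [2] proved that covered reversals and deletions always lead from any network to the true one. The example shows that this property fails with exact linear equations, even when idle links may be inserted and deleted freely.

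Earlier work on learning with deterministic relations modifies the usual constraint-based or greedy procedures. Luo [13], Lemeire et al. [11], and Mabrouk et al. [14] add rules that detect functional dependencies or informationally equivalent variables. Li et al. [12] use exact score-based search under a sparsest-representation assumption, with an identifiability guarantee that excludes the links inside deterministic clusters. Yang et al. [21] study linear models whose mixing matrix can be recovered, for example from non-Gaussian sources. For discrete models, equivalence has been characterized at the level of individual events, through staged trees [5,8]. Theorem 4 works with whole variables and links, and applies to continuous distributions as well. Finally, building a dag by repeatedly removing a last node goes back to Dor and Tarsi [4], and a related recursion is used for learning in [16]. Prime sets provide the test that keeps such removal correct, for tight networks, when variables determine one another.
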